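# MORE NOISE, FOR HOW LONG? TIGHT RECONSTRUCTION HORIZONS FOR TELESCOPING GAUSSIAN NOISE IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Telescoping noise lets a federated client perturb every gradient heavily while barely disturbing optimization. The recent TIDE defense proves a single-round inversion margin for such noise, but not how many rounds the protection lasts. We answer this question for hidden i.i.d. minibatches, a gradient distribution that is constant over training, and large noise with the data held fixed. Suppose two gradient distributions first differ in their $k$-th moment, $k\ge3$. Telling them apart takes $\Theta(\min\{\sigma^{2k},(\sigma/(1-\beta))^{k-1}\})$ rounds under TIDE with noise scale $\sigma$ and smoothing parameter $\beta$. We then ask how far this can be improved when the accumulated noise, which controls the stationarity floor, has variance at most $D^2$. TIDE lasts $\Theta(D^{k-1})$ rounds with fixed $\beta$, and $\Theta(D^{4k(k-1)/(3k-1)})$ rounds with the best $\beta$. No data-independent Gaussian noise with i.i.d. coordinates lasts more than $O(D^{2(k-1)})$ rounds, and a multiscale version of TIDE attains this bound. For three or more affinely independent per-sample gradients, the multiscale defense keeps a constant reconstruction error for $T$ rounds while preserving the $O(T^{-1/2})$ guarantee of noise-free SGD.

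## 1 INTRODUCTION

A client in federated learning releases gradients of the same records many times. One release can already expose a training sample (Zhu et al., 2019), and a patient server can combine all of them. The strength of a defense is therefore naturally measured in rounds.

DPSGD (Abadi et al., 2016) adds independent noise, which accumulates in the model. TIDE (Anonymous, 2027) adds noise that cancels over time, and so tolerates much larger perturbations. Its reconstruction guarantee concerns one round. Its multi-round attacks are empirical and reuse a single minibatch.

Resampling the minibatch changes the problem. The server can cancel telescoping noise by summing consecutive releases, but the sum also mixes different records. By the central limit theorem, this mixing gradually erases everything except their mean and covariance. The client's own sampling thus becomes a source of protection, and a sharp analysis has to account for it.

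In this paper, we carry out that analysis and use it to find the best Gaussian noise. Throughout, the gradient distribution is constant in time, the data are fixed, and the noise is large. Our contributions are as follows:

- **Leakage under Correlated Noise:** For temporal covariance $K$, we estimate the $k$-th cumulant of the gradients to accuracy $O(\mathcal I_k^{-1/2})$, where $\mathcal I_k$ is the sum of the $k$-th powers of the entries of $(I+K)^{-1}$. We prove a converse for noise that dominates a large first-difference noise, over polynomially many rounds.
- **The Horizon of TIDE:** For $k\ge3$, we determine up to constants how long TIDE hides the $k$-th moment, uniformly in $\beta$. At fixed $\beta$ and $k=3$, TIDE at scale $\sigma$ lasts only as long as DPSGD at scale $\sigma^{1/3}$.
- **A Ceiling and a Defense That Attains It:** At a given accumulated variance, the best Gaussian horizon is the square of TIDE's fixed-$\beta$ horizon. No choice of $\beta$ reaches it, but a sum of logarithmically many TIDE processes does.

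## 2 RELATED WORK

**Correlated Noise and Reconstruction.** First-difference noise was studied by Orvieto et al. (2022), and Koloskova et al. (2023) analyzed gradient descent under general linear correlations. DP-FTRL (Kairouz et al., 2021) correlates noise for differential privacy. Dvijotham et al. (2024) generate such noise from a few exponentially decaying buffers, an idea that our defense borrows. Reconstruction bounds derived from differential privacy typically assume that the attacker knows the other records (Balle et al., 2022). Our attacker knows none of them. Zhang et al. (2026) give Cramér–Rao bounds for repeated private aggregates. Separating records by higher-order statistics is familiar from tensor methods (Anandkumar et al., 2014) and from the attack of Kariyappa et al. (2023).

**Estimation at High Noise.** Under independent Gaussian noise, laws that first differ in the $k$-th moment need $\Theta(\sigma^{2k})$ samples to be distinguished (Bandeira et al., 2020; Wu & Yang, 2020; Chen & Niles-Weed, 2020, Theorem 2.5). This is the DPSGD case of our result, and the closest earlier work. Under differenced or other correlated noise, sharp results are known for the variance of a Gaussian or diffusion signal (Gloter & Jacod, 2001; Sabel & Schmidt-Hieber, 2014). Duval (2014) studies how aggregation erases the jump law of a compound Poisson process observed without noise. We know of no earlier sharp high-noise bound for higher moments under correlated noise. The main obstacle is that telescoping noise vanishes at low frequencies, so the smoothing needed for a lower bound must come from the discrete signal itself.

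## 3 MULTI-ROUND INVERSION AND DESIRED DEFENSE PROPERTIES

### 3.1 GRADIENT INVERSION WITH HIDDEN MINIBATCHES

A client has per-sample gradients $\mathcal G=\{g_1,\dots,g_n\}$ in the unit ball of $\mathbb R^d$, so the clipping threshold is normalized to one. In round $t$ it averages $B$ uniform draws with replacement to obtain $X_t$, and releases
$$Y_t=X_t+N_t,\qquad t=1,\dots,T.$$
The attacker knows $n$, $B$ and the law of the noise. It sees only $Y_1,\dots,Y_T$.

**Assumption 3.1** (Stationary Gradients). *The $X_t$ are i.i.d. with a law $P$ on the unit ball.*

This holds when the server keeps the model fixed. It also covers losses $f(w)-\langle w,\phi(x)\rangle$ with known $f$ and inactive clipping, including exponential families. There the server can subtract $\nabla f(w_t)$, however it updates $w_t$.

**Assumption 3.2** (Gaussian Noise). *The noise is independent of the data and the sampling. Its $d$ coordinates are independent copies of a centered Gaussian process, with covariance $K$ on the first $T$ rounds.*

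### 3.2 DESIRED PROPERTIES FOR DEFENSE ALGORITHMS

#### 3.2.1 CONVERGENCE CONDITION

The *debt* of the noise is $\sup_t\operatorname{Var}(\sum_{u\le t}N_{u,1})$. It is the quantity that drives TIDE's $O(\eta^2)$ floor, as the standard virtual-iterate argument shows.

**Proposition 3.3** (Floor from Debt). *Let $L$ be $l$-smooth with $L(w_1)-\inf L\le\Delta$. Let $w_{t+1}=w_t-\eta(X_t+N_t)$, where $X_t$ is an unbiased gradient with variance at most $\varsigma^2$. If the debt is at most $D^2$ and $\eta\le1/(2l)$, then*
$$\bar G_T:=\frac1T\sum_{t\le T}\mathbb E\|\nabla L(w_t)\|^2\le\frac{4\Delta}{\eta T}+2l\eta\varsigma^2+2l^2\eta^2dD^2 .$$

Tuning $\eta$ gives $\bar G_T=O(T^{-1/2}+(D/T)^{2/3})$. The proof is in Appendix A.2.

#### 3.2.2 SAFETY CONDITION

Write $P_T$ for the law of the transcript. The *horizon* of two gradient laws is
$$T^*(P,Q)=\min\{T:\operatorname{TV}(P_T,Q_T)\ge1/2\}.$$
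The pair has *order $k$* if its moments agree up to degree $k-1$ and differ at degree $k$. Every order occurs for finite datasets: take the $k$ distinct real roots of a polynomial, and perturb its constant term.

We measure reconstruction error by $\operatorname{dist}(\mathcal G,\mathcal G')=\min_\pi\max_i\|g_i-g'_{\pi(i)}\|$, where $\pi$ ranges over permutations.

## 4 MULTISCALE TIDE AND THE LIMITS OF GAUSSIAN NOISE

### 4.1 MULTISCALE ERROR CORRECTION

TIDE$(\sigma,\beta)$ uses $N_t=\xi_t+e_{t-1}$ and $e_t=\beta e_{t-1}-(1-\beta)\xi_t$. The $\xi_t\sim\mathcal N(0,\sigma^2I)$ are independent, and $e_0$ has the stationary law. With $x=|1-e^{i\omega}|$, the spectral density and the debt are
$$S(\omega)=\frac{\sigma^2x^2}{(1-\beta)^2+\beta x^2},\qquad\text{debt}=\frac{2\sigma^2}{1-\beta^2}.\tag{1}$$
The endpoint $\beta=1$ is DPSGD. A single TIDE process repays its noise on one time scale, $1/(1-\beta)$. Our defense uses all dyadic scales.

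> **Algorithm 1** Multiscale TIDE (debt budget $D^2$, order $k$)
> 1. Set $\gamma=1-1/(2k)$. Let $J$ be the largest integer with $2^{J+1}/(1-2^{\gamma-1})\le D^2$.
> 2. For $i=0,\dots,J$, run independent TIDE processes with $\beta_i=1-2^{-i}$ and $\sigma_i^2=2^{\gamma(J-i)}$.
> 3. In each round, release $X_t$ plus the sum of their noises.

By (1), the debt is at most $2\sum_i2^i\sigma_i^2\le D^2$. The client stores $O(\log D)$ vectors.

### 4.2 THEORETICAL ANALYSIS

Assumptions 3.1 and 3.2 are in force from now on. Define
$$\Lambda=(I+K)^{-1},\qquad\mathcal I_j=\sum_{t,u\le T}\Lambda_{tu}^{\,j}>0 .$$
Let $\kappa_j(P)$ be the $j$-th cumulant tensor, $W_1$ the Wasserstein distance, and $k^+$ the smallest even integer that is at least $k$. Let $\Xi$ be the $T\times T$ covariance of unit first-difference noise:
$$y^\top\Xi y=\sum_{t=0}^T(y_{t+1}-y_t)^2,\qquad y_0=y_{T+1}=0.$$

#### 4.2.1 LEAKAGE UNDER A GENERAL COVARIANCE

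**Theorem 4.1** (Cumulant Attack). *For every $K$ there are estimators $\hat\kappa_1,\dots,\hat\kappa_k$ such that, for every $P$, with probability at least $0.9$,*
$$\|\hat\kappa_j-\kappa_j(P)\|\le C\,\mathcal I_j^{-1/2}\quad\text{for all }j\le k.$$
*The constant $C$ depends only on $k$ and $d$.*

**Theorem 4.2** (Indistinguishability). *Let $k\ge3$ and $A>0$. Let $P$ and $Q$ have equal moments up to degree $k-1$. If $K\succeq s^2\Xi$ with $s\ge2$, and $T\ge T_0$, then*
$$\operatorname{TV}(P_T,Q_T)\le C\,W_1(P,Q)\sqrt{\mathcal I_k+\mathcal I_{k^+}}+CTs^{-A}.$$
*Here $C$ and $T_0$ depend only on $k$, $A$ and the nonzero eigenvalues of the covariance of $P$.*

The proofs are in Appendices A.3 and A.4.

**Remark 4.3** (Sharpness). For even $k$, the same quantity appears in both theorems. For odd $k$, suppose $K_{tu}\le0$ whenever $t\ne u$. Then $\Lambda$ has entries in $[0,1]$, so $\mathcal I_{k^+}\le\mathcal I_k$. In both cases, under the hypotheses of Theorem 4.2 and for $T\le s^{A-1}$ with $s$ large, a pair of order $k$ becomes distinguishable when $\mathcal I_k$ reaches constant size. The identity matrix in $\Lambda$ represents the protection that comes from sampling.

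#### 4.2.2 HORIZONS AT A GIVEN DEBT

In the next two theorems, $P$ and $Q$ are a fixed pair of order $k\ge3$. All constants, including the meaning of "large", depend only on this pair.

**Theorem 4.4** (Horizon of TIDE). *For large $\sigma$ and every $\beta\in[0,1]$, TIDE$(\sigma,\beta)$ satisfies*
$$T^*(P,Q)\asymp H_k:=\min\Big\{\sigma^{2k},\Big(\frac\sigma{1-\beta}\Big)^{k-1}\Big\}.$$
*For large $D$, the supremum of $T^*$ over all $(\sigma,\beta)$ with debt at most $D^2$ is $\Theta(D^{4k(k-1)/(3k-1)})$.*

**Theorem 4.5** (Optimal Gaussian Noise). *Every noise with debt at most $D^2$, where $D\ge1$, satisfies*
$$T^*(P,Q)\le CD^{2(k-1)},$$
*whether or not it is stationary. For large $D$, Algorithm 1 satisfies $T^*(P,Q)\asymp H_k:=D^{2(k-1)}$.*

The proofs are in Appendix A.5.

#### 4.2.3 THE RECONSTRUCTION MARGIN

When $d\ge n-1$, generic per-sample gradients are affinely independent. Their mean and covariance determine them up to a rotation that mixes the records, and their third moment fixes that rotation. This gives a multi-round counterpart of TIDE's single-round margin.

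**Theorem 4.6** (Multi-Round Margin). *Fix $B$, $A\ge1$, and a set $\mathcal G$ of $n\ge3$ affinely independent points in the open unit ball. Consider TIDE, or Algorithm 1 with $k=3$, and let $\varepsilon_T=\min\{1,\sqrt{H_3/T}\}$. For large $\sigma$ or $D$, respectively:*

1. *An attack that does not know $\mathcal G$ has error at most $C\varepsilon_T$ with probability at least $0.9$.*
2. *If $T\le H_3^A$, there is an $n$-point set $\mathcal G'$ in the ball such that every attack has error at least $c\,\varepsilon_T$, with probability at least $0.45$, on $\mathcal G$ or on $\mathcal G'$.*

*Against any noise with debt at most $D^2$, where $D\ge1$, the attack has error at most $CD^2/\sqrt T$ with probability at least $0.9$. All constants depend only on $\mathcal G$, $B$ and $A$.*

The proof is in Appendix A.6.

## 5 COMPARISON OF DEFENSES

Table 1 collects the consequences. A constant margin after $T$ rounds requires $H_3\gtrsim T$. The last column inserts the smallest such noise into Proposition 3.3 or, for DPSGD, into the usual SGD bound (Ghadimi & Lan, 2013).

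**Table 1:** Orders of magnitude for fixed data. The last two columns concern affinely independent gradients. The last column lists convergence guarantees, not lower bounds.

| Defense | Horizon at order $k$ | Noise for a constant margin | Resulting $\bar G_T$ |
|---|---|---|---|
| DPSGD | $\sigma^{2k}$ | $\sigma\asymp T^{1/6}$ | $T^{-1/3}$ |
| TIDE, fixed $\beta<1$ | $D^{k-1}$ | $D\asymp T^{1/2}$ | $T^{-1/3}$ |
| TIDE, best $\beta$ | $D^{4k(k-1)/(3k-1)}$ | $D\asymp T^{1/3}$ | $T^{-4/9}$ |
| **Multiscale TIDE** | $D^{2(k-1)}$ | $D\asymp T^{1/4}$ | $T^{-1/2}$ |

At an equal margin, TIDE with fixed $\beta$ has the same guarantee as DPSGD. Multiscale TIDE has the guarantee of SGD with no injected noise.

**Scope.** These are large-noise results with data-dependent constants, so they do not predict numerical outcomes in TIDE's image experiments. The safety bounds are not differential privacy guarantees. They concern batch-level releases, and they require the alternative dataset to be plausible to the attacker. They also do not cover networks whose gradient distribution changes during training. The attacks remain valid when per-sample gradients are released, since the server can average them.

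## 6 CONCLUSION

For stationary gradients and large noise, telescoping delays reconstruction by a polynomial number of rounds, and we have determined the exponent. At the same debt, spreading the error correction over many time scales squares the fixed-$\beta$ horizon of TIDE. No Gaussian noise satisfying Assumption 3.2 does better. Whether non-Gaussian noise can do better is left open.

## A COMPLETE PROOFS FOR THEOREMS AND LEMMAS

The constants $c,C>0$ may change from line to line. They have the dependence allowed by the statement being proved. We write $\circ$ for entrywise products and powers, and $\mathcal I_j(M)=\mathbf 1^\top M^{\circ j}\mathbf 1$.

### A.1 PRELIMINARY LEMMAS

**Lemma A.1** (Matrix Comparisons).

1. *If $0\preceq M\preceq M'$, then $0\preceq M^{\circ j}\preceq M'^{\circ j}$. In particular, $0\preceq\Lambda^{\circ j}\preceq I$.*
2. *If $F$ has full column rank, then $\Lambda\succeq F(F^\top(I+K)F)^{-1}F^\top$.*
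3. *For stationary noise with spectral density $S$, and $k\ge2$,*
$$\mathcal I_k+\mathcal I_{k^+}\le2T\Big(\int_{-\pi}^\pi(1+S)^{-k/(k-1)}\,\frac{d\omega}{2\pi}\Big)^{k-1}.$$

*Proof.* For part 1, tensor powers preserve the order, and $M^{\circ j}$ is a principal submatrix of $M^{\otimes j}$.

For the other parts, use $v^\top\Lambda v=\sup_y\{2v^\top y-y^\top(I+K)y\}$. Restricting $y$ to the range of $F$ gives part 2. Enlarging the supremum to $\ell^2(\mathbb Z)$ gives $\Lambda\preceq(\lambda_{t-u})_{t,u\le T}$, where the $\lambda_t$ are the Fourier coefficients of $1/(1+S)$. Since $|\lambda_t|\le1$, part 1 bounds both $\mathcal I_k$ and $\mathcal I_{k^+}$ by $T\sum_t|\lambda_t|^k$. The Hausdorff–Young inequality $\|\lambda\|_{\ell^k}\le\|(1+S)^{-1}\|_{L^{k/(k-1)}}$ gives part 3. □

The next lemma lets a discrete signal act as Gaussian noise. Fix a nonsingular $p\times p$ covariance $V$. Let $\mathcal F$ be the set of centered laws with covariance $V$ on the ball of radius 2 in $\mathbb R^p$. For a block length $m$, define
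$$U^P=(X_t+\xi_t-\xi_{t-1})_{t=1}^m .\tag{2}$$
Here the $X_t\sim P$ and $\xi_1,\dots,\xi_{m-1}\sim\mathcal N(0,I_p)$ are independent, and $\xi_0=\xi_m=0$. The added noise sums to zero over the block.

**Lemma A.2** (Extracting a Gaussian Component). *Let $m\ge pr$. There are a finite set $\mathcal S\subset\mathbb R^{mp}$ and a constant $C$ such that the following holds for every sufficiently small $\tau>0$. For all $P,Q\in\mathcal F$ there are probability measures $P',Q'$ on $\mathcal S$ with:*

- *$P'*\mathcal N(0,\tau^2I)$ and $Q'*\mathcal N(0,\tau^2I)$ have the same moments up to degree $r$ as $U^P$ and $U^Q$, respectively;*
- *$\|P'-Q'\|_1\le CW_1(P,Q)$.*

*Proof.* **Step 1 (the moment vector is interior).** Let $\mu(v)$ list the monomials of degrees $1$ to $r$ on $\mathbb R^{mp}$, and put $y(P)=\mathbb E\mu(U^P)$. Suppose $y(P)$ is not interior to $\operatorname{conv}\mu(\mathbb R^{mp})$. A separating hyperplane then gives a nonzero polynomial $q\ge0$, of degree at most $r$, with $\mathbb Eq(U^P)=0$. So $q$ vanishes on the support of $U^P$.

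The noise in (2) is nondegenerate on the sum-zero subspace. Hence this support contains every $v$ for which $\sum_tv_t$ lies in the support of $\sum_tX_t$. Choose affinely independent $x_0,\dots,x_p\in\operatorname{supp}P$. Since $m\ge pr$, the possible sums include
$$mx_0+\sum_{i=1}^pa_i(x_i-x_0),\qquad a\in\{0,\dots,r\}^p.$$
Fix the sum-zero component of $v$. Then $q$ is a polynomial of degree at most $r$ in $a$ that vanishes on this grid, so it vanishes for all real $a$. Thus $q\equiv0$, a contradiction.

**Step 2 (deconvolution).** The set $\mathcal F$ is weakly compact, and $y$ is Lipschitz in $W_1$. So $y(\mathcal F)$ is a compact subset of the interior. For some $c>0$ and some finite $\mathcal S$, its closed $2c$-neighborhood therefore lies in $\operatorname{conv}\mu(\mathcal S)$.

Convolution with $\mathcal N(0,\tau^2I)$ acts on moment vectors by an affine map that tends to the identity as $\tau\to0$. For small $\tau$, its inverse is 2-Lipschitz and moves each point of $y(\mathcal F)$ by at most $c$. Let $y_1,y_2$ be the preimages of $y(P),y(Q)$. Then $h:=\|y_2-y_1\|\le CW_1(P,Q)$.

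Represent $y_1$ by a probability measure $P'$ on $\mathcal S$. If $h=0$, take $Q'=P'$. Otherwise, represent $y_2+c(y_2-y_1)/h$ by a probability measure $R$ on $\mathcal S$, and put $Q'=(cP'+hR)/(c+h)$. This measure represents $y_2$, and $\|Q'-P'\|_1\le2h/c$. □

### A.2 PROOF OF PROPOSITION 3.3 (FLOOR FROM DEBT)

Put $z_t=w_t+\eta\sum_{u<t}N_u$. Then $z_1=w_1$, $z_{t+1}=z_t-\eta X_t$, and $\mathbb E\|z_t-w_t\|^2\le\eta^2dD^2$. Apply the descent inequality at $z_t$, together with $-\langle a,b\rangle\le\frac12\|a-b\|^2-\frac12\|b\|^2$. For $\eta\le1/(2l)$ this gives
$$\mathbb EL(z_{t+1})\le\mathbb EL(z_t)-\tfrac\eta4\mathbb E\|\nabla L(w_t)\|^2+\tfrac12l^2\eta^3dD^2+\tfrac12l\eta^2\varsigma^2 .$$
Sum over $t$ and divide by $\eta T/4$. □

### A.3 PROOF OF THEOREM 4.1 (CUMULANT ATTACK)

A symmetric tensor is linearly determined by its values in finitely many fixed directions. It therefore suffices to treat $d=1$, with an arbitrarily small constant failure probability.

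**Step 1 (the estimator).** Let $Z=\Lambda Y$, $q_t=(\Lambda K\Lambda)_{tt}$ and $\rho_i=\Lambda^{\circ i}\mathbf 1$. Lemma A.1 gives
$$\|\rho_i\|_2^2\le\mathcal I_i.\tag{3}$$
For a sequence $\theta$, define $\Psi_{t,j}(\theta)$ by the formal series
$$\sum_{j\ge0}\Psi_{t,j}(\theta)\frac{z^j}{j!}=\exp\Big(zZ_t-\frac{q_tz^2}2-\sum_{i\ge1}\theta_i\rho_{i,t}\frac{z^i}{i!}\Big).$$
At the true cumulants $\theta=\kappa$, the right side equals $e^{zZ_t}/\mathbb Ee^{zZ_t}$. The $\Psi_{t,j}(\kappa)$ are thus the Appell polynomials of $Z_t$ (Avram & Taqqu, 1987).

The sum $\sum_t\Psi_{t,j}(\theta)$ depends only on $\theta_1,\dots,\theta_j$. It is affine in $\theta_j$, with slope $-\mathcal I_j$. For $j=1,\dots,k$ in turn, choose $\hat\kappa_j$ so that $\sum_t\Psi_{t,j}(\hat\kappa)=0$ if $\mathcal I_j\ge1$. Otherwise set $\hat\kappa_j=0$.

**Step 2 (a variance bound).** We claim that, for deterministic $b\in\mathbb R^T$ and $1\le j\le k$,
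$$\mathbb E\Big(\sum_tb_t\Psi_{t,j}(\kappa)\Big)^2\le C\,b^\top\Lambda^{\circ j}b.\tag{4}$$
Write $N=K^{1/2}\xi$ with $\xi$ standard Gaussian. Then $\zeta=(X,\xi)$ has $2T$ independent coordinates. Moreover $Z_t=\langle v_t,\zeta\rangle$ with $v_t=(\Lambda e_t,K^{1/2}\Lambda e_t)$, and $\langle v_t,v_u\rangle=\Lambda_{tu}$.

Let $p_{a,i}$ be the $i$-th Appell polynomial of $\zeta_a$. For $1\le i\le k$ it has mean zero and second moment at most $C$. Factoring the generating function gives
$$\Psi_{t,j}(\kappa)=\sum_{|\alpha|=j}\binom j\alpha v_t^\alpha\prod_ap_{a,\alpha_a}(\zeta_a).$$
Products whose multi-indices have different supports are orthogonal, and at most $2^j$ multi-indices share a support. Since $\binom j\alpha\le j!$, the left side of (4) is at most
$$C\sum_{|\alpha|=j}\binom j\alpha\Big(\sum_tb_tv_t^\alpha\Big)^2=C\sum_{t,u}b_tb_u\langle v_t,v_u\rangle^j.$$
This proves (4).

**Step 3 (induction).** Let $\epsilon_i=\kappa_i-\hat\kappa_i$. If $\mathcal I_j<1$, then $|\epsilon_j|=|\kappa_j|\le C\le C\mathcal I_j^{-1/2}$.

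Suppose instead that $\mathcal I_j\ge1$. The series at $\hat\kappa$ equals the series at $\kappa$ multiplied by $\exp(\sum_i\epsilon_i\rho_{i,t}z^i/i!)$. Comparing coefficients gives
$$0=\sum_t\Psi_{t,j}(\kappa)+\epsilon_j\mathcal I_j+\mathrm{Rem}.$$
Here $\mathrm{Rem}$ is a fixed linear combination of terms
$$\epsilon_{i_1}\cdots\epsilon_{i_q}\sum_tb_t\Psi_{t,h}(\kappa),\qquad b=\rho_{i_1}\circ\cdots\circ\rho_{i_q},$$
with $q\ge1$, every $i_a<j$, and $h+\sum_ai_a=j$.

If $h=0$, then $q\ge2$, and (3) bounds the inner sum by $\|b\|_1\le\prod_a\mathcal I_{i_a}^{1/2}$. If $h\ge1$, then (3) and (4) bound its $L^2$ norm by $C\|b\|_2\le C\prod_a\mathcal I_{i_a}^{1/2}$. Also, (4) bounds the $L^2$ norm of $\sum_t\Psi_{t,j}(\kappa)$ by $C\mathcal I_j^{1/2}$.

There are boundedly many such sums over all $j\le k$, and their coefficient vectors $b$ are deterministic. By Chebyshev's inequality, with the required probability they all obey these bounds after enlarging $C$. On that event, the induction hypothesis $|\epsilon_i|\mathcal I_i^{1/2}\le C$ for $i<j$ gives $|\mathrm{Rem}|\le C$. Hence $|\epsilon_j|\mathcal I_j\le C\mathcal I_j^{1/2}$. □

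### A.4 PROOF OF THEOREM 4.2 (INDISTINGUISHABILITY)

The two laws share a mean and a covariance $V$. If $V=0$, they coincide. Otherwise, subtract the mean and discard the directions orthogonal to the range of $V$, which contain only independent noise. We may thus assume $P,Q\in\mathcal F$. Temporal matrices act on $(\mathbb R^p)^T$ by tensoring with $I_p$.

Set $r=\max\{k,\lceil2A\rceil\}$ and $T_0=pr$. Partition the rounds into consecutive blocks with lengths in $[T_0,2T_0)$. Choose $\tau$ so that Lemma A.2 applies to each of these lengths.

**Step 1 (splitting the noise).** Let $\Xi_0$ be the block-diagonal covariance of the noise in (2). Its quadratic form keeps only the within-block terms of $\Xi$, so $\Xi_0\preceq\Xi\preceq K/2$. Therefore
$$K_0:=K-\Xi_0\succeq K/2\succeq(s^2/2)\,\Xi.$$
The transcript has the law of $U+\mathcal N(0,K_0)$, where $U$ has independent blocks of the form (2).

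**Step 2 (replacing blocks from last to first).** We use Lindeberg's method. Replace each block $U_i$ by $U_i'+\tau G_i$, where $U_i'$ has the law given by Lemma A.2 and $G_i$ is standard Gaussian. Start with the last block.

When block $i$ is replaced, condition on the earlier $U_j$ and the later $U_j'$. Apart from block $i$, what remains is a Gaussian vector with covariance $\Sigma=K_0+\tau^2\Pi$. Here $\Pi$ projects onto the rounds after block $i$.

Take $t$ in block $i$ and $y\in\mathbb R^T$, extended by zero. For each of the $\lceil s\rceil$ indices $u$ that follow the block, Cauchy–Schwarz gives
$$y_t^2\le2y_u^2+2(2T_0+\lceil s\rceil)\,y^\top\Xi y.$$
Averaging over $u$ yields
$$y_t^2\le\frac2s\|\Pi y\|^2+Cs\,y^\top\Xi y\le\frac Cs\,y^\top\Sigma y.$$
Hence $(\Sigma^{-1})_{tt}\le C/s$. Every $v$ supported on block $i$ therefore satisfies $v^\top\Sigma^{-1}v\le C\|v\|^2/s$.

Let $|\varphi|\le1$. By Gaussian integration by parts, the $j$-th derivative of $z\mapsto\mathbb E\varphi(z+\mathcal N(0,\Sigma))$ in direction $v$ is at most $\sqrt{j!}\,(v^\top\Sigma^{-1}v)^{j/2}$ in absolute value. The old and new blocks have equal moments up to degree $r$, and bounded absolute moments of degree $r+1$. By Taylor's theorem, one replacement changes the expectation by at most $Cs^{-(r+1)/2}$. All the replacements, under both $P$ and $Q$, cost at most $CTs^{-A}$ in total variation.

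It remains to compare the two laws of $U'+G$, where
$$G\sim\mathcal N(0,\Gamma^{-1}),\qquad\Gamma=(K_0+\tau^2I)^{-1}\preceq C\Lambda.\tag{5}$$

**Step 3 (interpolation).** Let $\nu_i=Q_i'-P_i'$. Give the blocks independent laws $P_i'+\theta\nu_i$, for $\theta\in[0,1]$. For $|\varphi|\le1$, put $f(\theta)=\mathbb E_\theta\varphi(U'+G)$.

Let $h_i(v)$ be the vector equal to $v-U_i'$ on block $i$ and zero elsewhere. The product rule and the Gaussian shift formula give
$$f'(\theta)=\mathbb E_\theta\Big[\varphi(U'+G)\sum_iR_i\Big],\qquad R_i=\int e^{\langle h_i(v),\Gamma G\rangle-\frac12\langle h_i(v),\Gamma h_i(v)\rangle}\,\nu_i(dv).$$
Thus $|f'(\theta)|^2\le\sum_{i,j}\mathbb E_\theta R_iR_j$. Integrating over $G$ gives
$$\mathbb E[R_iR_j\mid U']=\iint e^{\langle h_i(v),\Gamma h_j(v')\rangle}\,\nu_i(dv)\,\nu_j(dv').\tag{6}$$

**Step 4 (moment matching).** Cumulants add under convolution. So, up to degree $k$, the cumulant differences between $Q_i'$ and $P_i'$ equal those between the original product laws on block $i$. It follows that $\nu_i$ annihilates all polynomials of degree below $k$. Its $k$-th moment tensor consists of one diagonal copy of $\Theta=\kappa_k(Q)-\kappa_k(P)$ for each round of the block. Also $\|\Theta\|_F\le CW_1(P,Q)$.

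Expand the exponential in (6). The terms of degree below $k$ vanish. The term of degree $k$ equals
$$\frac{\|\Theta\|_F^2}{k!}\sum_{t\in\text{block }i}\ \sum_{u\in\text{block }j}\Gamma_{tu}^k.$$
The vectors $h_i(v)$ and the entries of $\Gamma$ are bounded, and $\|\nu_i\|_1\le CW_1(P,Q)$. The remainder is therefore at most
$$CW_1(P,Q)^2\sum_{t,u}|\Gamma_{tu}|^{k+1}\le CW_1(P,Q)^2\sum_{t,u}\Gamma_{tu}^{k^+},$$
with sums over the same two blocks. Summing over $i,j$ gives
$$|f'(\theta)|^2\le CW_1(P,Q)^2\big(\mathcal I_k(\Gamma)+\mathcal I_{k^+}(\Gamma)\big).$$
By (5) and Lemma A.1, we may replace $\Gamma$ by $\Lambda$ at the cost of a constant. Integrate over $\theta$ and add the error from Step 2. □

### A.5 PROOFS OF THEOREMS 4.4 AND 4.5 (HORIZONS)

Constants in the next two lemmas depend only on $k$.

**Lemma A.3** (Bounded Debt Forces Leakage). *If the debt is at most $D^2$, with $D\ge1$, then $\min_{j\le k}\mathcal I_j\ge cT/D^{2(k-1)}$ for all $T\ge CD^2$.*

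*Proof.* Let $m=\lceil8(k+1)D^2\rceil$, $q=\lfloor T/m\rfloor$ and $\delta=1/(2k+2)$. Let the columns of $F$ be the indicators of $q$ disjoint intervals of length $m$, divided by $\sqrt m$. The sum of the noise over any interval has variance at most $4D^2$. So $F^\top KF$ has diagonal entries at most $\delta$.

Put $\Omega=(I+F^\top KF)^{-1}$ and $E=I-\Omega$. Then $0\preceq E\preceq I$ and $E\preceq F^\top KF$. Consequently $\Omega_{ii}\ge1-\delta$, and $\|E\|_F^2\le\operatorname{tr}E\le\delta q$. For $2\le j\le k$, Lemma A.1 gives
$$\mathcal I_j\ge\mathcal I_j(F\Omega F^\top)=m^{2-j}\mathcal I_j(\Omega)\ge m^{2-j}q\big((1-\delta)^j-\delta\big)\ge\tfrac12m^{2-j}q.$$
For $j=1$, taking $F=\mathbf 1$ gives $\mathcal I_1\ge T^2/(T+D^2)\ge T/2$. □

**Lemma A.4** (Leakage of the Two Defenses). *Let $s=\sigma/2$ for TIDE and $s=2^{\gamma J/2}$ for Algorithm 1, and suppose $s\ge2$. Then $K\succeq s^2\Xi$ and $s\le H_k\le Cs^{4k}$. Moreover,*
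$$\mathcal I_k+\mathcal I_{k^+}\le CT/H_k\ \text{ for all }T,\qquad\min_{j\le k}\mathcal I_j\ge cT/H_k\ \text{ for }T\ge CH_k.$$

*Proof.* The bounds on $H_k$ follow from the definitions. Recall that $\Xi$ has spectral density $x^2$, and that $x\ge2|\omega|/\pi$ on $[-\pi,\pi]$.

**Step 1 (TIDE, upper bound).** Put $M=\sigma/(1-\beta)$. By (1),
$$\frac{\sigma^2x^2}4\le S\le\min\{4\sigma^2,M^2x^2\},\qquad\frac1{1+S}\le\sigma^{-2}+\min\{1,(Mx)^{-2}\}.$$
The first inequality gives $K\succeq s^2\Xi$. The integral of $\min\{1,(Mx)^{-2}\}$ is at most $C/M$. So Lemma A.1 gives $\mathcal I_k+\mathcal I_{k^+}\le CT(\sigma^{-2k}+M^{1-k})$.

**Step 2 (TIDE, lower bound).** From $S\le4\sigma^2$ we get
$$\mathcal I_j\ge T(1+4\sigma^2)^{-k}\qquad(j\le k).\tag{7}$$
This suffices when $H_k=\sigma^{2k}$.

Otherwise, let $m=\lceil M\rceil$ and $T\ge2m$. Let the columns of $F$ be the tents
$$f_i(t)=\big(1-|t-(2i-1)m|/m\big)_+,\qquad1\le i\le\lfloor T/2m\rfloor.$$
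They are orthogonal for both $I$ and $\Xi$, and $f_i^\top(I+M^2\Xi)f_i\le4m$. Since $K\preceq M^2\Xi$, Lemma A.1 gives $\Lambda\succeq FF^\top/(4m)$. As $\sum_tf_i(t)^j\ge m/(j+1)$,
$$\mathcal I_j\ge(4m)^{-j}\sum_i\Big(\sum_tf_i(t)^j\Big)^2\ge cTm^{1-k}.$$

**Step 3 (Algorithm 1).** Put $m=2^J\asymp D^2$. The component $i=0$ gives $S\ge m^\gamma x^2$, so $K\succeq s^2\Xi$. For $x\ge1/m$, choose $i\in\{0,\dots,J\}$ with $2^{-i}\le x\le2^{1-i}$. That component gives
$$S\ge\sigma_i^2/2\ge(mx)^\gamma/4.$$
Because $\gamma k/(k-1)>1$, we obtain $\int(1+S)^{-k/(k-1)}d\omega\le C/m$. Lemma A.1 now gives the upper bound, and Lemma A.3 gives the lower bound. □

*Proof of Theorems 4.4 and 4.5.* Use the estimator of Theorem 4.1, and choose whichever of $\kappa_k(P)$ and $\kappa_k(Q)$ is nearer. Once $\mathcal I_k$ exceeds a constant, this test errs with probability at most $0.1$ under each law. Lemmas A.3 and A.4 therefore give all the upper bounds on $T^*$.

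For the lower bounds, apply Theorem 4.2 with $A=4k+1$ and $T=\lfloor c_0H_k\rfloor$. For large $s$ we have $T\ge T_0$, and Lemma A.4 gives
$$\operatorname{TV}(P_T,Q_T)\le C\sqrt{c_0}+C/s.$$
This is below $1/2$ when $c_0$ is small and $s$ is large. Total variation is nondecreasing in $T$, so $T^*>T$.

Finally, consider TIDE with debt at most $D^2$. By (1), $\sigma/(1-\beta)\le D^2/\sigma$. When the debt equals $D^2$, the two sides agree within a factor of two. The quantity $\min\{\sigma^{2k},(D^2/\sigma)^{k-1}\}$ is largest at $\sigma=D^{2(k-1)/(3k-1)}$, where it equals $D^{4k(k-1)/(3k-1)}$. For large $D$ this choice is feasible, with $1-\beta^2=2\sigma^2/D^2$. Bounded values of $\sigma$ give bounded $T^*$, by (7). □

### A.6 PROOF OF THEOREM 4.6 (MULTI-ROUND MARGIN)

Choose affine functions $\ell_i$ with $\ell_i(g_j)=\delta_{ij}$. Let $\mu_3(\mathcal G)$ list the empirical moments of degree at most three.

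**Step 1 (three moments determine $\mathcal G$).** Suppose an $n$-point multiset $\mathcal G'$ has $\mu_3(\mathcal G')=\mu_3(\mathcal G)$. It has the same mean and covariance, so it lies in the affine hull of $\mathcal G$.

Put $O_{ai}=\ell_i(g'_a)$. The second moments give $O^\top O=I$, so $|O_{ai}|\le1$. The third moments give $\sum_aO_{ai}^2(1-O_{ai})=0$. Hence all entries are $0$ or $1$, and $O$ is a permutation matrix. Therefore $\mathcal G'=\mathcal G$.

**Step 2 (stability).** Suppose a tangent vector $(h_1,\dots,h_n)$ is annihilated by the derivative of $\mu_3$ at $\mathcal G$. Then $\sum_j\langle h_j,\nabla q(g_j)\rangle=0$ for every polynomial $q$ of degree at most three. Taking $q(x)=\ell_i(x)^2\langle h_i,x-g_i\rangle$ gives $h_i=0$. So the derivative is injective. Together with Step 1 and compactness, this shows that
$$\operatorname{dist}(\mathcal G,\mathcal G')\le C\|\mu_3(\mathcal G)-\mu_3(\mathcal G')\|\tag{8}$$
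for every $n$-point multiset $\mathcal G'$ in the closed unit ball.

**Step 3 (the attack).** The $j$-th cumulant of $X_t$ is $B^{1-j}$ times that of the uniform law on $\mathcal G$. The attacker outputs an $n$-point multiset in the ball whose first three batch cumulants are closest to the estimates of Theorem 4.1. Moments are Lipschitz functions of cumulants on bounded sets. By (8), the error is at most $C\max_{j\le3}\mathcal I_j^{-1/2}$ with probability at least $0.9$. The error also never exceeds 2. Lemma A.4 now gives part 1, and Lemma A.3 gives the claim for arbitrary bounded debt.

**Step 4 (a rotated dataset).** Since $n\ge3$, there is a plane in $\mathbb R^n$ orthogonal to $\mathbf 1$. Let $O_\theta$ rotate that plane by the angle $\theta$, and put $g_a^\theta=\sum_i(O_\theta)_{ai}g_i$. This set has the same mean and covariance as $\mathcal G$, and it lies in the ball for small $\theta$.

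The derivative of $O_\theta$ at zero is a nonzero matrix whose rows sum to zero. By affine independence, $\operatorname{dist}(\mathcal G,\mathcal G^\theta)\asymp\theta$ for small $\theta>0$. So, for a small constant $c_0$, we can choose $\mathcal G'=\mathcal G^\theta$ at distance $c_0\varepsilon_T$ from $\mathcal G$. The two batch laws $P,Q$ have equal moments up to degree two. Coupling the sampled indices gives $W_1(P,Q)\le c_0\varepsilon_T$.

Apply Theorem 4.2 with $k=3$ and exponent $12A+1$, at round $T'=\max\{T,\lfloor H_3\rfloor\}$. By Lemma A.4 and monotonicity,
$$\operatorname{TV}(P_T,Q_T)\le Cc_0\varepsilon_T\sqrt{T'/H_3}+CT's^{-12A-1}\le Cc_0+C/s\le0.1$$
for small $c_0$ and large $s$. No output is at distance less than $c_0\varepsilon_T/2$ from both datasets. The two failure probabilities therefore sum to at least $0.9$, which proves part 2. □
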